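\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\Ker}{\mathrm{Ker}\,}

\begin{document}

\title{\bf\Large Relaxation Degrees of Concave Penalties:
A Logarithmic Series and the Optimal Number of Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we determine how many measurements are saved by lowering
the relaxation degree of a separable concave penalty $P$. Let $\RD_P(n)$ be
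the relaxation degree of Li, Chen, Ge, and Yang in dimension $n$, let
$2\le s\le N$, and let $L:=\log(eN/s)$. We prove that the least number of
rows of a matrix for which $P$ minimization recovers all $s$-sparse vectors
in $\{0,\pm1\}^N$ is, up to absolute constants,
$$
sL\Big/\sum_{n\ge2}n^{-2}\min\left\{L,\log[1/\RD_P(n)]\right\}.
$$
The formula extends to any range of signal magnitudes and to stable
recovery, and a single Gaussian matrix attains it for all penalties at once.
Three consequences follow.
(i) A fixed penalty works with $o(sL)$ measurements if and only if
$\sum_n n^{-2}\log[1/\RD_P(n)]$ diverges.
(ii) The savings due to the two parameters of the penalty $P_{a,p}$
multiply, whereas those of the similar penalty $\ell_a^p$ only add.
(iii) For every $P$ and $3\le n\le N$, we find, up to absolute constants,
the number of measurements that the best decoder needs to recover the set
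$\{P\le1\}$ with accuracy $\RD_P(n)$.
\end{abstract}

{\small\noindent 2020 {\it Mathematics Subject Classification}.
Primary 94A12; Secondary 41A46, 90C26, 60B20.

\noindent{\it Key words and phrases.} sparse signal recovery, relaxation
degree, concave penalty, number of measurements, Gelfand width,
self-similar set.}

\tableofcontents

\section{Introduction}

Compressed sensing aims to reconstruct a vector $x\in\R^N$ with at most $s$
nonzero components from $Ax$, where $A\in\R^{M\times N}$ has few rows.
Minimizing the number $\|z\|_0$ of nonzero components subject to $Az=Ax$
achieves this with $M=2s$. The convex $\ell_1$ relaxation needs $M$ of order
$s\log(eN/s)$; see \cite{CT05,D06,FPRU10}. Between the two lie the problems
\begin{equation}\label{eq-min}
\min_{z\in\R^N}P(z):=\sum_{i=1}^N\rho(|z_i|)\quad\text{subject to}\ \ Az=Ax
\end{equation}
with $\rho$ concave. Examples are $\ell_p$ with $p\in(0,1)$, the transformed
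$\ell_1$ penalty (TL1) \cite{LF09,ZX18}, and the two-parameter penalties
$P_{a,p}$ of Li, Chen, Ge, and Yang \cite{LCGY26} and $\ell_a^p$ of Yu and
Yang \cite{YY23}. The last two are generated, respectively, by
$$
\rho_{a,p}(t):=\frac{(a+1)t^p}{a+t^p}\quad\text{and}\quad
[\rho_{a,1}(t)]^p,\qquad a\in(0,\infty),\ p\in(0,1].
$$

For $\ell_p$, the optimal number of measurements has order
$s+ps\log(eN/s)$. The upper bound is due to Chartrand and Staneva
\cite{CS08}, and the lower bound, valid for all matrices, to Foucart, Pajor,
Rauhut, and Ullrich \cite{FPRU10}. For general penalties, the literature
known to us gives conditions on a given matrix. Gribonval and Nielsen
\cite{GN07} showed that \eqref{eq-min} recovers all $s$-sparse vectors
whenever $\ell_1$ minimization does; see \cite{M20,TW19} for further null
space and restricted isometry conditions. Chen and Gu \cite{CG14} and
Woodworth and Chartrand \cite{WC16} proved recovery of a fixed signal once
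the penalty is close enough to $\ell_0$. These results do not say how many
measurements a given penalty needs.

To quantify closeness to $\ell_0$, Li et al.\ \cite{LCGY26} introduced the
\emph{relaxation degree}, the distance from the origin to the level set
$\{P=1\}$ along the diagonal of $\R^N$. They observed numerically that it
correlates with recovery rates within the family $P_{a,p}$, and showed by an
example that it does not decide whether a given instance is recovered. It
does not enter their recovery theorems. This leads to the following question.
\begin{center}
\emph{Do relaxation degrees determine how many measurements a penalty needs?}
\end{center}

We show that they do, provided that all dimensions are used together. The
relaxation degree in dimension $n$ contributes its logarithm, with weight
$n^{-2}$. Our contribution has three parts.

\begin{enumerate}
\item[(i)] We find the optimal number of measurements, over all matrices,
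for exact and for stable recovery with any separable concave penalty
(Theorem \ref{thm-main}). The constants are absolute, so the penalty may
vary with $s$ and $N$. New orders occur, such as
$s\log(N/s)/\log\log(N/s)$ and $s\sqrt{\log(N/s)}$.

\item[(ii)] For signals whose nonzero components have magnitude at least
$1$, we show that $P_{a,p}$ can beat both $\ell_p$ and TL1, with the same
parameters, by an arbitrarily large factor. The penalty $\ell_a^p$ cannot
(Proposition \ref{prop-Pap}).

\item[(iii)] We solve the corresponding problem for the optimal recovery
and the Gelfand widths of $\{P\le1\}$ (Theorem \ref{thm-width}). This
extends the Euclidean width estimates of Kashin \cite{K77}, Garnaev and
Gluskin \cite{GG84}, and Foucart et al.\ \cite{FPRU10} from $\ell_p$ balls
to all concave Orlicz balls.
\end{enumerate}

The main difficulty is the lower bound. The volume argument of \cite{FPRU10}
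uses the homogeneity of $\ell_p$, and Carl's inequality in quasi-Banach
spaces \cite{HKV16} has constants depending on the quasi-norm. We instead
build one null vector, with exponentially decaying components, which defeats
all penalties simultaneously. It arises from an overlap in a self-similar
set, forced by the classical dimension count for such sets \cite{H81}.
Sparse codewords were earlier superposed with geometric weights by Do Ba et
al.\ \cite{DIPW10}, in a communication complexity argument. Our upper bound
combines a standard net argument (compare \cite{BDDW08}) with majorization.

Section \ref{sec-main} states and proves the results on sparse recovery.
Section \ref{sec-width} treats the set $\{P\le1\}$, and Section
\ref{sec-concl} concludes.

We use the following notation. Logarithms are natural, and $f\asymp g$ means
that $f/g$ lies between two positive absolute constants. For $x\in\R^N$, let
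$r(x)_1\ge\cdots\ge r(x)_N$ be the magnitudes of its components and let
$\sigma_j(x)_1:=\sum_{i>j}r(x)_i$. The vector $x_T$ agrees with $x$ on $T$
and vanishes on the complement $T^\complement$.

\section{Relaxation Degrees and Sparse Recovery}\label{sec-main}

We define the relaxation series in Subsection \ref{sub-series} and state the
main theorems in Subsection \ref{sub-main}. They are applied to $P_{a,p}$ in
Subsection \ref{sub-Pap} and proved in Subsection \ref{sub-proof}.

\subsection{Relaxation Series $\mathcal R_P$}\label{sub-series}

A \emph{penalty} is a function $P$ as in \eqref{eq-min}, where $\rho$ is
continuous, concave, and nondecreasing on $[0,\infty)$, $\rho(0)=0$, and
$\rho(1)=1$. Unlike \cite{LCGY26}, we allow $\rho$ to be eventually constant.
Each value $w\in(0,1)$ is still taken at exactly one point $\rho^{-1}(w)$.
For $\lambda>0$, let $P^\lambda$ be the penalty generated by
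$\rho^\lambda(t):=\rho(\lambda t)/\rho(\lambda)$.

\begin{definition}
For an integer $n\ge2$, let $\RD_P(n):=\sqrt n\,\rho^{-1}(1/n)$, which is
the relaxation degree of \cite[Definition 2.1]{LCGY26} in dimension $n$.
For $H>0$, the \emph{relaxation series} of $P$ truncated at $H$ is
$$
\mathcal R_P(H):=\sum_{n=2}^\infty\frac1{n^2}
\min\left\{H,\ \log\frac1{\RD_P(n)}\right\}.
$$
\end{definition}

In computations we use the equivalent quantity
$$
D_P(H):=\int_0^H\rho(e^{-\tau})\,d\tau .
$$

\begin{lemma}\label{lem-basic}
Every penalty $P$ has the following properties.
\begin{enumerate}
\item[\rm(i)] $P$ is subadditive and
$\min\{1,\beta\}\rho(t)\le\rho(\beta t)\le\max\{1,\beta\}\rho(t)$ for any
$\beta,t\ge0$.
\item[\rm(ii)] $D_P(H)$ is nondecreasing, $D_P(H)/H$ is nonincreasing, and
$\rho(e^{-H})\le D_P(H)/H\le1$. If $H\ge1$, then $D_P(H)>\frac12$.
\item[\rm(iii)] $\frac23\mathcal R_P(H)\le D_P(H)\le4\mathcal R_P(H)$.
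\item[\rm(iv)] If $x\in\{0,\pm1\}^N$ and $z\in\R^N$, then
$\|x-z\|_2^2\ge\|x\|_0-2P(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (i) holds because $\rho$ is nondecreasing and $\rho(t)/t$ is
nonincreasing. In particular, $\rho(t)\ge\min\{1,t\}$. This gives
$D_P(1)\ge1-e^{-1}$, and the rest of (ii) holds because $\rho(e^{-\tau})$ is
nonincreasing in $\tau$. It also gives (iv), since
$(x_i-z_i)^2\ge1-2\min\{1,|z_i|\}$ when $|x_i|=1$.

For (iii), let $\phi(w):=\min\{H,\log[1/\rho^{-1}(w)]\}$. This function is
nonincreasing and, by Fubini's theorem, $D_P(H)=\int_0^1\phi(w)\,dw$. Hence
$$
\frac23\sum_{n\ge2}\frac{\phi(1/n)}{n^2}
\le\sum_{n\ge2}\frac{\phi(1/n)}{n(n+1)}\le D_P(H)
\le\sum_{n\ge2}\frac{\phi(1/n)}{n(n-1)}
\le2\sum_{n\ge2}\frac{\phi(1/n)}{n^2}.
$$
Since $t_n:=\rho^{-1}(1/n)\le1/n$, we have $t_n\le\RD_P(n)\le\sqrt{t_n}$.
Thus, the $n$-th term of $\mathcal R_P(H)$ lies between $\phi(1/n)/(2n^2)$
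and $\phi(1/n)/n^2$, and (iii) follows.
\end{proof}

\subsection{Optimal Number of Measurements}\label{sub-main}

A general penalty is not homogeneous, so the size of the signal matters. For
a nonempty interval $I\subset(0,\infty)$, possibly a single point, let
$\Sigma_s(I)$ be the set of $s$-sparse vectors of $\R^N$ whose nonzero
components have magnitudes in $I$.

\begin{definition}
Let $K\in[1,\infty)$. A matrix $A\in\R^{M\times N}$ is \emph{$K$-stable}
for $P$ on $\Sigma_s(I)$ if $\|Av\|_2\le\|v\|_2$ for any $s$-sparse $v$ and
\begin{equation}\label{eq-stable}
\|z-x\|_2\le K\|A(z-x)\|_2\quad\text{whenever}\ \
x\in\Sigma_s(I)\ \text{and}\ P(z)\le P(x).
\end{equation}
For $K=\infty$, the inequality in \eqref{eq-stable} is read as ``$Az=Ax$
implies $z=x$''. The least $M$ for which a $K$-stable matrix exists is
denoted by $M_P(s,N,I,K)$.
\end{definition}

The first condition only fixes the scale of $A$. For $K=\infty$,
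\eqref{eq-stable} says that every $x\in\Sigma_s(I)$ is the unique solution
of \eqref{eq-min}. For $K<\infty$ and $\|Ax-y\|_2\le\epsilon$, it implies
that any minimizer of $P(z)$ subject to $\|Az-y\|_2\le\epsilon$ lies within
$2K\epsilon$ of $x$.

\begin{theorem}\label{thm-main}
There exist absolute constants $c,C,K_0\in(0,\infty)$ with the following
property. Let $P$ be a penalty, $2\le s\le N$, $I\subset(0,\infty)$ a
nonempty interval, and $K\in[K_0,\infty]$. Let
\begin{equation}\label{eq-m}
L:=\log\frac{eN}s,\qquad H:=\min\{L,\log K\},\qquad
m:=\sup_{\lambda\in I}\frac{sL}{\mathcal R_{P^\lambda}(H)}.
\end{equation}
Then
$$
cm\le M_P(s,N,I,K)\le Cm.
$$
\end{theorem}

Adapting the matrix to the penalty gains at most a constant factor.

\begin{theorem}\label{thm-gauss}
Let $M\le N$ and let $A\in\R^{M\times N}$ have independent
$\mathcal N(0,1/M)$ entries. With probability at least $1-2e^{-M}$, the
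following holds simultaneously for all $P$, $s$, $I$, and $K$ as in Theorem
\ref{thm-main}: if $M\ge Cm$, then a multiple of $A$ is $K$-stable for $P$
on $\Sigma_s(I)$.
\end{theorem}

\begin{corollary}
Fix a penalty $P$ and let $N/s\to\infty$ with $s\ge2$. Then
$M_P(s,N,\{1\},\infty)/s\to\infty$, and
$$
M_P(s,N,\{1\},\infty)=o\left(s\log\frac Ns\right)
\quad\text{if and only if}\quad
\sum_{n=2}^\infty\frac1{n^2}\log\frac1{\RD_P(n)}=\infty .
$$
\end{corollary}

\begin{proof}
As $L\to\infty$, $\mathcal R_P(L)/L\to0$ by dominated convergence, and
$\mathcal R_P(L)$ tends to the displayed series by monotone convergence.
Now apply Theorem \ref{thm-main}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[\rm(i)] For $\ell_p$, we have $D_P(L)\asymp\min\{L,1/p\}$, so Theorem
\ref{thm-main} contains the order $s+psL$ of \cite{CS08,FPRU10}.
\item[\rm(ii)] Since $\mathcal R_P(H)\le H$, no penalty saves more than a
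factor of order $\log K$ over $\ell_1$. On the other hand, stability with
$K=\max\{K_0,eN/s\}$ costs only a constant factor more than exact recovery.
\item[\rm(iii)] The assumption $s\ge2$ is necessary. If the columns of $A$
are pairwise nonparallel unit vectors of $\R^2$, then $\ell_1$ minimization
recovers every $1$-sparse vector.
\end{enumerate}
\end{remark}

\begin{example}\label{ex-log}
Let $\gamma\in(0,2]$ and $f(\tau):=(1+\tau/3)^{-\gamma}$. Define
$\rho(0):=0$ and $\rho(t):=f(\max\{0,\log\frac1t\})$ for $t>0$. Since
$f''+f'\le0$ on $[0,\infty)$, this generates a penalty $P$, and
$$
\RD_P(n)=\sqrt n\,e^{-3(n^{1/\gamma}-1)}.
$$
From $f(\tau+\tau')\ge f(\tau)f(\tau')$, we get $\rho^\lambda\ge\rho$ for
any $\lambda>0$, so $D_{P^\lambda}$ is smallest at $\lambda=1$. Thus, for
the exact recovery of \emph{all} $s$-sparse vectors, and up to constants
depending only on $\gamma$,
$$
M_P(s,N,(0,\infty),\infty)\ \text{ has order }\
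\begin{cases}
sL^\gamma&\text{if}\ \gamma\in(0,1),\\
sL/\log(1+L)&\text{if}\ \gamma=1,\\
sL&\text{if}\ \gamma\in(1,2].
\end{cases}
$$
Take $\gamma=2$ and a small fixed $p$. For large $N/s$, this penalty has a
far smaller relaxation degree in dimension $N$ than $\ell_p$, and yet it
needs more measurements. So the series cannot be replaced by the single
value $\RD_P(N)$. Nor can it be replaced by a H\"older exponent of $\rho$ at
the origin, because none of these functions has a positive one.
\end{example}

\subsection{Two-Parameter Penalties $P_{a,p}$ and $\ell_a^p$}\label{sub-Pap}

Li et al.\ \cite{LCGY26} found the level lines of these two penalties hard
to tell apart for moderate parameters. Their costs can nevertheless be very
different.

\begin{proposition}\label{prop-Pap}
Let $a,\lambda\in(0,\infty)$, $p\in(0,1]$, $I:=[\lambda,\infty)$, and let
$s,N,K,L$ be as in Theorem \ref{thm-main}. Then
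\begin{align*}
M_{P_{a,p}}(s,N,I,K)&\asymp s+\frac{sL}{\log K}
+\frac{sL}{\frac1p\,[1+\log(1+\lambda^p/a)]},\\
M_{\ell_a^p}(s,N,I,K)&\asymp s+\frac{sL}{\log K}
+\frac{sL}{\frac1p+\log(1+\lambda/a)}.
\end{align*}
\end{proposition}

\begin{proof}
Let $b:=\log(1+1/a)$. For $\tau\ge0$, we have
$1\le1/\rho_{a,p}(e^{-\tau})=e^{p\tau-b}+\frac1{a+1}$. Hence, for both
penalties, $\rho(e^{-\tau})$ is within a factor $2$ of
$\min\{1,e^{-p(\tau-\tau_0)}\}$, where $\tau_0:=b/p$ for $P_{a,p}$ and
$\tau_0:=b$ for $\ell_a^p$. Integrating, we obtain
\begin{equation}\label{eq-DPap}
D_{P_{a,p}}(H)\asymp\min\left\{H,\frac{1+b}p\right\}\quad\text{and}\quad
D_{\ell_a^p}(H)\asymp\min\left\{H,\frac1p+b\right\}.
\end{equation}
Passing from $P$ to $P^\lambda$ replaces $a$ by $a/\lambda^p$ in $P_{a,p}$
and by $a/\lambda$ in $\ell_a^p$. The conclusion follows from Theorem
\ref{thm-main} and Lemma \ref{lem-basic}(iii).
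\end{proof}

\begin{remark}
\begin{enumerate}
\item[\rm(i)] Let $\lambda=1$, $K=\infty$, and $b:=\log(1+1/a)$. Until the
floor of order $s$ is reached, $\ell_p$ saves a factor of order $1/p$ over
$\ell_1$, and TL1 saves a factor of order $1+b$. The penalty $P_{a,p}$ saves
their product, while $\ell_a^p$ saves only their sum.
\item[\rm(ii)] Since
$\log[1/\RD_{P_{a,p}}(2)]=\frac1p\log(2+\frac1a)-\frac12\log2
\asymp\frac{1+b}p$, we have
$$
M_{P_{a,p}}(s,N,[1,\infty),\infty)\asymp
s+\frac{s\log(eN/s)}{\log[1/\RD_{P_{a,p}}(2)]}.
$$
Within this family, a single relaxation degree therefore suffices, namely
the planar one.
\item[\rm(iii)] The recovery theorems of \cite{LCGY26} first rescale the
data so that $P_{a,p}(x)\le1$. If $x$ has $s\ge2$ components of magnitude
$\lambda$, this forces $\lambda^p/a\le1$. The rescaling thus removes the
saving due to $a$.
\end{enumerate}
\end{remark}

\subsection{Proofs of Theorems \ref{thm-main} and \ref{thm-gauss}}
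\label{sub-proof}

The lower bound rests on the following proposition. The vectors in it do not
depend on the penalty.

\begin{proposition}\label{prop-lower}
Let $k\in\mathbb N$, $4\le L\le\log\frac{eN}{2k}$, $2k\le M\le kL/5$, and
$A\in\R^{M\times N}$. Then there exists $x\in\{0,\pm1\}^N$ with
$k<\|x\|_0\le2k$ and with the following properties.
\begin{enumerate}
\item[\rm(i)] There exists $z$ such that $Az=Ax$ and
$P(z)\le12MD_P(L)/L$ for every penalty $P$.
\item[\rm(ii)] Suppose that $\|Av\|_2\le\|v\|_2$ for any $2k$-sparse $v$.
Then, for any $H>0$, there exists $z_H$ such that
$\|A(z_H-x)\|_2\le3\sqrt k\,e^{-H}$ and $P(z_H)\le10MD_P(H)/L$ for every
penalty $P$.
\end{enumerate}
\end{proposition}

Its proof uses two lemmas. The first is \cite[Lemma 2.3]{FPRU10}.

\begin{lemma}\label{lem-code}
If $k<N$, then there exist at least $(\frac N{4k})^{k/2}$ subsets of
$\{1,\ldots,N\}$ of cardinality $k$, any two of which share fewer than $k/2$
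elements.
\end{lemma}

\begin{lemma}\label{lem-overlap}
Let $A\in\R^{M\times N}$, $\theta\in(0,1)$, and let $Y\subset\R^N$ be a
finite set with $|Y|\theta^M>1$. Then there exist sequences
$\{y_j\}_{j\ge0}$ and $\{y_j'\}_{j\ge0}$ in $Y$ such that $y_0\ne y_0'$ and
$$
\sum_{j=0}^\infty\theta^j(y_j-y_j')\in\Ker A.
$$
\end{lemma}

\begin{proof}
The set $F:=\{\sum_{j\ge0}\theta^jAy_j:\ y_j\in Y\}\subset\R^M$ is compact,
and so lies in a ball of some radius $R$. Suppose that the conclusion fails.
Then the compact sets $Ay+\theta F$, $y\in Y$, are pairwise disjoint, and
their mutual distances are at least some $\eta>0$. Two sequences which first
differ at the index $j$ therefore give points of $F$ at distance at least
$\theta^j\eta$. Hence, for any $n\in\mathbb N$, $F$ contains $|Y|^n$ points
with mutual distances at least $\theta^n\eta$. Comparing volumes, we find
$$
|Y|^n\le\left(1+\frac{2R}{\theta^n\eta}\right)^M .
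$$
Taking $n$-th roots and letting $n\to\infty$ gives $|Y|\theta^M\le1$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-lower}]
Let $Y$ consist of the indicator vectors of the sets in Lemma
\ref{lem-code}. Since $\log\frac N{4k}\ge L-1-\log2\ge L/2$, we have
$|Y|\ge e^{kL/4}$. Let $h:=\frac{kL}{5M}\ge1$ and $\theta:=e^{-h}$. Then
$|Y|\theta^M>1$. By Lemma \ref{lem-overlap}, there exist $2k$-sparse vectors
$x^{(j)}:=y_j-y_j'\in\{0,\pm1\}^N$ such that
$$
\sum_{j\ge0}\theta^jx^{(j)}\in\Ker A\quad\text{and}\quad\|x^{(0)}\|_0>k .
$$
Let $x:=x^{(0)}$. Given $H>0$, let $J:=\lfloor H/h\rfloor$,
$$
z_H:=-\sum_{j=1}^J\theta^jx^{(j)},\qquad
w_H:=\sum_{j>J}\theta^jx^{(j)} .
$$
Then $A(z_H-x)=Aw_H$ and $\sum_{j>J}\theta^j\le2e^{-H}$. By subadditivity and
monotonicity,
\begin{equation}\label{eq-zH}
P(z_H)\le2k\sum_{j=1}^J\rho(e^{-jh})\le\frac{2k}hD_P(H)
=\frac{10M}LD_P(H).
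\end{equation}
Under the assumption of (ii),
$\|Aw_H\|_2\le2\sqrt{2k}\,e^{-H}\le3\sqrt k\,e^{-H}$. This proves (ii).

For (i), take $H:=L$. Then $\|w_L\|_1\le4ke^{-L}\le2Me^{-L}$. The linear
program $\min\{\|w\|_1:\ Aw=Aw_L\}$ has a solution $w$ with at most $M$
nonzero components. By Jensen's inequality and Lemma \ref{lem-basic},
$$
P(w)\le M\rho\left(\frac{\|w\|_1}M\right)\le2M\rho(e^{-L})
\le\frac{2M}LD_P(L).
$$
Together with \eqref{eq-zH}, this shows that $z:=z_L-w$ satisfies (i).
\end{proof}

For the upper bound, we show that null vectors of a Gaussian matrix cannot
decay much faster than the one just constructed. For $M\le N$, let
$$
L_M:=\log\frac{eN}M\quad\text{and}\quad\mu:=\frac M{L_M}.
$$

\begin{lemma}\label{lem-gauss}
There exists an absolute constant $c_1\in(0,1)$ such that, with probability
at least $1-2e^{-M}$, the matrix $A$ in Theorem \ref{thm-gauss} satisfies
\begin{equation}\label{eq-up}
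\|Av\|_2\le11e^{k/\mu}\|v\|_2\quad
\text{for any}\ k\in\mathbb N\ \text{and any $k$-sparse}\ v
\end{equation}
and, for any $u\in\R^N$ and any integer $j\in[0,M/4]$,
\begin{equation}\label{eq-profile}
\|Au\|_2+\frac{\sigma_j(u)_1}{\sqrt\mu}\ge2c_1e^{-3j/\mu}\|u\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
For $1\le k\le M$, we have
\begin{equation}\label{eq-binom}
\log\binom Nk\le kL_M+k\log\frac Mk\le M\left(\frac k\mu+1\right).
\end{equation}

\textbf{Step 1.} Let $k:=\lceil\mu\rceil\le M$. A fixed $M\times k$
submatrix of $A$ has norm greater than $1+\sqrt{k/M}+t$ with probability at
most $e^{-Mt^2/2}$; see \cite[Theorem II.13]{DS01}. Take $t:=\sqrt{6k/\mu}$.
By \eqref{eq-binom} and $k\ge\mu$, outside an event of probability at most
$e^{-M}$ all these submatrices have norm at most $5\sqrt{k/\mu}$. In that
case,
\begin{equation}\label{eq-l2l1}
\|Av\|_2\le8\|v\|_2+\frac{5\|v\|_1}{\sqrt\mu},\qquad\forall\,v\in\R^N.
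\end{equation}
Indeed, if $\mu<1$, then $k=1$ and this is the triangle inequality. If
$\mu\ge1$, then $k\le2\mu$, and we split $v$ into blocks of $k$ components in
decreasing order of magnitude. The Euclidean norms of the blocks sum to at
most $\|v\|_2+\|v\|_1/\sqrt k$, which gives \eqref{eq-l2l1}. Since
$8+5\sqrt t\le11e^t$ for $t\ge0$, \eqref{eq-l2l1} implies \eqref{eq-up}.

\textbf{Step 2.} Now let $1\le k\le M/2$, $\Lambda:=11e^{k/\mu}$,
$c_0:=e^{-7}/132$, and $\varepsilon:=c_0e^{-3k/\mu}$. In the unit sphere of
each $k$-dimensional coordinate subspace, choose an
$\varepsilon/\Lambda$-net with at most $(3\Lambda/\varepsilon)^{M/2}$ points.
For a fixed unit vector $v$, the Chernoff bound for the $\chi^2$
distribution gives $\mathbb P(\|Av\|_2\le t)\le(\sqrt e\,t)^M$. By
\eqref{eq-binom}, the probability that $\|Av\|_2\le2\varepsilon$ at some
point of these nets is at most
$$
\left[e^{k/\mu+1}\left(\frac{3\Lambda}\varepsilon\right)^{1/2}
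2\sqrt e\,\varepsilon\right]^M=\left(132e^3c_0\right)^{M/2}=e^{-2M}.
$$
Summing over $k$, we discard a further event of probability at most
$e^{-M}$. Approximating by the nets and using \eqref{eq-up}, we then obtain
\begin{equation}\label{eq-low}
\|Av\|_2\ge c_0e^{-3k/\mu}\|v\|_2\quad
\text{for any}\ k\le M/2\ \text{and any $k$-sparse}\ v.
\end{equation}

\textbf{Step 3.} Let $k:=j+\lfloor\mu/4\rfloor\le M/2$, let $T$ index the $k$
largest components of $u$ in magnitude, and write $\sigma:=\sigma_j(u)_1$.
Then $\|u_{T^\complement}\|_1\le\sigma$ and
$r(u)_{k+1}\le\sigma/(k+1-j)\le4\sigma/\mu$. Hence
$\|u_{T^\complement}\|_2\le2\sigma/\sqrt\mu$ and, by \eqref{eq-l2l1},
$\|Au_{T^\complement}\|_2\le21\sigma/\sqrt\mu$. Applying \eqref{eq-low} to
$u_T$, we conclude that
$$
\|u\|_2\le\frac{2\sigma}{\sqrt\mu}
+\frac{e^{3/4}e^{3j/\mu}}{c_0}\left(\|Au\|_2+\frac{21\sigma}{\sqrt\mu}\right)
\le\frac{50e^{3j/\mu}}{c_0}\left(\|Au\|_2+\frac\sigma{\sqrt\mu}\right).
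$$
This is \eqref{eq-profile} with $c_1:=c_0/100$.
\end{proof}

The next lemma is a classical majorization inequality (see \cite{MOA11}).

\begin{lemma}\label{lem-major}
Let $v,g\in\R^N$ satisfy $\sigma_j(v)_1\ge\sigma_j(g)_1$ for all $j\ge0$.
Then, for any penalty and any $s\le N$,
$\sum_{i>s}\rho(r(v)_i)\ge\sum_{i>s}\rho(r(g)_i)$.
\end{lemma}

\begin{proof}
On a finite subset of $[0,\infty)$, $\rho$ agrees with a nonnegative linear
combination of the functions $\min\{\cdot,t\}$, $t>0$. For these, the claim
follows from the identity
$\sum_{i>s}\min\{r(v)_i,t\}=\min_{s\le j\le N}[(j-s)t+\sigma_j(v)_1]$.
\end{proof}

\begin{proposition}\label{prop-upper}
Let $M\le N$, let $A\in\R^{M\times N}$ satisfy \eqref{eq-profile}, and let
$C_1:=2^{10}/c_1^2$. Let $P$ be a penalty, $1\le s\le N$,
$1\le H\le L:=\log(eN/s)$, and $M\ge C_1sL/D_P(H)$. Then $s/\mu\le H$ and,
for any $v\in\R^N$ with $\|v\|_2\ge\sqrt s$ and
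$\|Av\|_2\le c_1e^{-H}\|v\|_2$,
$$
\sum_{i>s}\rho(r(v)_i)>2s .
$$
\end{proposition}

\begin{proof}
Since $D_P(H)\le L$, we have $M\ge C_1s$ and hence $L_M\le L$. Let
$G:=\min\{H,L_M\}\ge1$. Then
\begin{equation}\label{eq-key}
\mu G\ge\mu D_P(G)\ge\frac MLD_P(H)\ge C_1s .
\end{equation}
The middle inequality follows from $\mu\ge M/L$ if $G=H$, and from
$D_P(L_M)/L_M\ge D_P(H)/H$ if $G=L_M$. In particular, $s/\mu\le H$.

Let $J:=\lfloor\mu G/4\rfloor+1\le N$. For $0\le j<J$, we have $j\le M/4$ and
$3j/\mu\le H$, so \eqref{eq-profile} gives
$\sigma_j(v)_1\ge c_1\sqrt{s\mu}\,e^{-3j/\mu}$. Define
$g_i:=c_1\sqrt{s/\mu}\,e^{-3i/\mu}$ for $1\le i\le J$ and $g_i:=0$ for $i>J$.
Since $\sum_{i>j}e^{-3i/\mu}\le\frac\mu3e^{-3j/\mu}$, we have
$\sigma_j(g)_1\le\sigma_j(v)_1$ for all $j$. Write
$\beta:=\min\{1,\sqrt{s/\mu}\}$. By Lemmas \ref{lem-major} and
\ref{lem-basic} and by \eqref{eq-key},
\begin{align*}
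\sum_{i>s}\rho(r(v)_i)
&\ge c_1\beta\sum_{i=s+1}^J\rho(e^{-3i/\mu})
\ge c_1\beta\int_{2s}^{\mu G/4}\rho(e^{-3t/\mu})\,dt\\
&\ge c_1\beta\left[\frac\mu3D_P\left(\frac{3G}4\right)-2s\right]
\ge c_1\beta\left[\frac\mu4D_P(G)-2s\right]
\ge\frac{c_1}8\beta\mu D_P(G).
\end{align*}
If $\mu\le s$, then $\beta\mu D_P(G)\ge C_1s$. If $\mu>s$, then
$[\beta\mu D_P(G)]^2=s\cdot\mu D_P(G)\cdot D_P(G)\ge C_1s^2/2$. In both
cases, the sum is at least $\frac{c_1}8\sqrt{C_1/2}\,s>2s$.
\end{proof}

We now prove the two theorems with $K_0:=(11/c_1)^3$ and $C:=7C_1$.

\begin{proof}[Proof of Theorem \ref{thm-gauss}]
Let $A$ satisfy \eqref{eq-up} and \eqref{eq-profile}. We show that
$M\ge5C_1m$ already suffices. Let $H_1:=\min\{L,\frac13\log K\}$. Then
$H_1\ge\max\{1,H/3\}$ and, by Lemma \ref{lem-basic},
$D_{P^\lambda}(H_1)\ge\frac29\mathcal R_{P^\lambda}(H)$. So Proposition
\ref{prop-upper} applies to $P^\lambda$ and $H_1$ for every $\lambda\in I$.

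Let $x\in\Sigma_s(I)$, $z\ne x$, and $P(z)\le P(x)$; then $x\ne\mathbf0$. Let
$u:=z-x$, $\alpha:=\|u\|_2/\sqrt s$, and $T:=\mathrm{supp}(x)$, so that
$\|u_T\|_1\le s\alpha$. We have
\begin{equation}\label{eq-cone}
\sum_{i>s}\rho(r(u)_i)\le P(u_{T^\complement})\le\sum_{i\in T}\Delta_i,
\qquad\Delta_i:=\rho(|x_i|)-\rho(|x_i+u_i|).
\end{equation}
Let $\lambda_-$ and $\lambda_+$ be the smallest and the largest of $|x_i|$,
$i\in T$. For $i\in T$,
$$
\Delta_i\le\rho(\lambda_+),\qquad\Delta_i\le\rho(|u_i|),\qquad
\Delta_i\le|u_i|\frac{\rho(|x_i|)}{|x_i|}
\le|u_i|\frac{\rho(\lambda_-)}{\lambda_-}.
$$
The third bound holds because
$\rho(|x_i+u_i|)\ge(1-|u_i|/|x_i|)\rho(|x_i|)$. Let $\lambda\in I$ be the
point of $[\lambda_-,\lambda_+]$ nearest to $\alpha$. Use the first bound if
$\alpha>\lambda_+$, the second with Jensen's inequality if $\alpha=\lambda$,
and the third if $\alpha<\lambda_-$. In all cases,
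$$
\sum_{i\in T}\Delta_i\le s\rho(\lambda)\min\{1,\alpha/\lambda\}.
$$
On the other hand,
$\rho(\alpha t)\ge\min\{1,\alpha/\lambda\}\rho(\lambda)\rho^\lambda(t)$. By
\eqref{eq-cone}, the vector $v:=u/\alpha$ therefore satisfies
$\|v\|_2=\sqrt s$ and $\sum_{i>s}\rho^\lambda(r(v)_i)\le s$. Proposition
\ref{prop-upper} now forces $\|Au\|_2>c_1e^{-H_1}\|u\|_2$. Since
$s/\mu\le H_1$ and $11e^{2H_1}/c_1\le K$, this and \eqref{eq-up} show that
$A/(11e^{s/\mu})$ is $K$-stable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
For the upper bound, let $M:=\lceil5C_1m\rceil$. Since $m\ge s$, we have
$M\le Cm$. If $M\le N$, the preceding proof provides a $K$-stable matrix.
Otherwise the $N\times N$ identity matrix is one.

For the lower bound, let $A\in\R^{M\times N}$ be $K$-stable for $P$ on
$\Sigma_s(I)$. For any $\lambda\in I$, it is then $K$-stable for $P^\lambda$
on $\Sigma_s(\{1\})$. By Lemma \ref{lem-basic}(iii), it suffices to treat
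$I=\{1\}$ and to derive a contradiction from
\begin{equation}\label{eq-small}
M\le\frac{sL}{360D_P(H)}.
\end{equation}

First, $M\ge s$. Otherwise some nonzero $u\in\Ker A$ with $\|u\|_\infty\le1$
is supported in a set of cardinality $s$. The indicator vector $x$ of this
set satisfies $P(x+u)+P(x-u)\le2P(x)$ by concavity, which contradicts
\eqref{eq-stable}.

Let $k:=\lfloor s/2\rfloor\ge s/3$. From $M\ge s$, \eqref{eq-small}, and
$D_P(H)>\frac12$, we get $L\ge4$ and $2k\le M\le kL/5$. Let $x$ be given by
Proposition \ref{prop-lower}. Then $x\in\Sigma_s(\{1\})$ and $P(x)>k$.

\textbf{Case 1.} $H=L$. Proposition \ref{prop-lower}(i) gives $z$ with
$Az=Ax$ and $P(z)\le s/30<P(x)$, which contradicts \eqref{eq-stable}.

\textbf{Case 2.} $H=\log K<L$. Let $z:=z_{H+2}$ be as in Proposition
\ref{prop-lower}(ii). Since $D_P(H+2)\le3D_P(H)$, we have
$P(z)\le s/12\le k/4<P(x)$. By Lemma \ref{lem-basic}(iv),
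$$
\|z-x\|_2\ge\sqrt{k/2}>3e^{-2}\sqrt k\ge K\|A(z-x)\|_2,
$$
which again contradicts \eqref{eq-stable}. Theorem \ref{thm-main} is proved.
\end{proof}

\section{Optimal Recovery of the Unit Ball of a Penalty}\label{sec-width}

In this section, the signal need not be sparse and the decoder is arbitrary.
Let $B_P:=\{x\in\R^N:\ P(x)\le1\}$. Its \emph{Gelfand width} and its
\emph{optimal recovery error} are
$$
d^M(B_P):=\inf_A\sup_{u\in B_P\cap\Ker A}\|u\|_2\quad\text{and}\quad
E_M(B_P):=\inf_{A,\Psi}\sup_{x\in B_P}\|x-\Psi(Ax)\|_2,
$$
where $A\in\R^{M\times N}$ and $\Psi$ ranges over all maps from $\R^M$ to
$\R^N$. Since $B_P=-B_P$, we have $d^M(B_P)\le E_M(B_P)$.

By Jensen's inequality, $B_P$ contains the Euclidean ball of radius
$\RD_P(N)$, and the diagonal leaves $B_P$ at this radius. Thus,
$\RD_P(N)=d^{N-1}(B_P)$: the relaxation degree is the last nonzero Gelfand
width. The next theorem shows that the relaxation degrees in the other
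dimensions govern the earlier widths.

\begin{theorem}\label{thm-width}
There exist absolute constants $c,C\in(0,\infty)$ with the following
property. Let $P$ be a penalty, $3\le n\le N$, $L:=\log(eN/n)$, and
$$
m_n:=nL\Bigg/\sum_{j=2}^\infty\frac1{j^2}
\min\left\{L,\ \log\frac{\RD_P(n)}{\RD_P(jn)}\right\}.
$$
\begin{enumerate}
\item[\rm(i)] If $M\ge Cm_n$, then $d^M(B_P)\le E_M(B_P)\le\RD_P(n)$.
\item[\rm(ii)] If $M\le cm_n$, then $E_M(B_P)\ge d^M(B_P)>\RD_P(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda:=\rho^{-1}(1/n)$ and $Q:=P^\lambda$. Then $Q(v)=nP(\lambda v)$,
$\RD_P(n)=\lambda\sqrt n$, and $\RD_Q(j)=\RD_P(jn)/\RD_P(n)$. By Lemma
\ref{lem-basic}(iii), $m_n\asymp nL/D_Q(L)$.

To prove (i), let $M\ge C_1nL/D_Q(L)$. We may assume $M\le N$ and choose $A$
satisfying \eqref{eq-profile}. For $x\in B_P$, let $\Psi(Ax)$ be any
$z\in B_P$ with $Az=Ax$. Then $v:=(z-x)/\lambda\in\Ker A$ and $Q(v)\le2n$.
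Proposition \ref{prop-upper}, applied to $Q$ with $s:=n$ and $H:=L$, gives
$\|v\|_2<\sqrt n$. This proves (i).

To prove (ii), let $M\le nL/[720D_Q(L)]$ and $A\in\R^{M\times N}$. It
suffices to find $v\in\Ker A$ such that
$$
Q(v)\le n\quad\text{and}\quad
\|v\|_2^2\ge n\min\left\{\frac n{n-1},\frac{180}{169}\right\},
$$
because then $\lambda v\in B_P$.

\textbf{Case 1.} $M\le n-2$. Take an $(n-1)$-sparse $v\in\Ker A$ with
$\|v\|_1=n$. Then $Q(v)\le n$ by Jensen's inequality, and
$\|v\|_2^2\ge n^2/(n-1)$.

\textbf{Case 2.} $M\ge n-1$. Let $k:=\lfloor n/3\rfloor\ge n/5$. Since
$D_Q(L)>\frac12$, we have $L\ge4$ and $2k\le M\le kL/5$. Let $x$ and $z$ be
given by Proposition \ref{prop-lower}(i), and let $q:=\|x\|_0\in(k,2n/3]$.
Then $Q(z)\le n/60\le q/12$. By Lemma \ref{lem-basic},
$$
Q(x-z)\le\frac{13q}{12}\quad\text{and}\quad\|x-z\|_2^2\ge\frac{5q}6 .
$$
Let $v:=\frac{12n}{13q}(x-z)\in\Ker A$. Since $\frac{12n}{13q}\ge1$, Lemma
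\ref{lem-basic}(i) gives $Q(v)\le n$, while
$\|v\|_2^2\ge\frac{120n^2}{169q}\ge\frac{180}{169}n$. This proves (ii).
\end{proof}

\begin{remark}
For $P_{a,p}$, the number $\lambda$ in the proof satisfies
$\lambda^p/a\le1$. By \eqref{eq-DPap}, the accuracy
$$
\RD_{P_{a,p}}(n)=\sqrt n\left[\frac a{(a+1)n-1}\right]^{1/p}
$$
is therefore reached at $M\asymp n[1+p\log(eN/n)]$, uniformly in $a$ and $p$.
The same holds for the $\ell_p$ ball and the accuracy $n^{1/2-1/p}$. In that
case, a lower bound with this dependence on $p$ appears in
\cite[(2.5) and (2.8)]{FPRU10}. The upper bound proved there lacks the factor
$p$ in front of the logarithm.
\end{remark}

\section{Conclusions}\label{sec-concl}

The relaxation degrees of a separable concave penalty determine its optimal
number of measurements through one logarithmic series, truncated according
to the dimension and to the required stability. The same series governs the
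optimal recovery of the unit ball of the penalty. For $P_{a,p}$, it shows
that the effects of the two parameters multiply, which gives a precise sense
to the advantage over $\ell_p$ and TL1 proposed in \cite{LCGY26}.

The results concern global minimizers and make no claim about algorithms for
finding them. The absolute constants have not been optimized, and we do not
know the exact leading constant for the best matrix.

\begin{thebibliography}{99}

\bibitem{BDDW08} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, A simple
proof of the restricted isometry property for random matrices, Constr.
Approx. 28 (2008), 253--263.

\bibitem{CT05} E. J. Cand\`es and T. Tao, Decoding by linear programming,
IEEE Trans. Inform. Theory 51 (2005), 4203--4215.

\bibitem{CS08} R. Chartrand and V. Staneva, Restricted isometry properties
and nonconvex compressive sensing, Inverse Problems 24 (2008), 035020.

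\bibitem{CG14} L. Chen and Y. Gu, The convergence guarantees of a non-convex
approach for sparse recovery, IEEE Trans. Signal Process. 62 (2014),
3754--3767.

\bibitem{DS01} K. R. Davidson and S. J. Szarek, Local operator theory, random
matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces,
Vol. I, North-Holland, Amsterdam, 2001, 317--366.

\bibitem{DIPW10} K. Do Ba, P. Indyk, E. Price and D. P. Woodruff, Lower
bounds for sparse recovery, in: Proc. 21st ACM--SIAM Symposium on Discrete
Algorithms, 2010, 1190--1197.

\bibitem{D06} D. L. Donoho, Compressed sensing, IEEE Trans. Inform. Theory 52
(2006), 1289--1306.

\bibitem{FPRU10} S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The Gelfand
widths of $\ell_p$-balls for $0<p\le1$, J. Complexity 26 (2010), 629--640;
arXiv:1002.0672.

\bibitem{GG84} A. Yu. Garnaev and E. D. Gluskin, On widths of the Euclidean
ball, Soviet Math. Dokl. 30 (1984), 200--204.

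\bibitem{GN07} R. Gribonval and M. Nielsen, Highly sparse representations
from dictionaries are unique and independent of the sparseness measure,
Appl. Comput. Harmon. Anal. 22 (2007), 335--355.

\bibitem{HKV16} A. Hinrichs, A. Kolleck and J. Vyb\'{\i}ral, Carl's
inequality for quasi-Banach spaces, J. Funct. Anal. 271 (2016), 2293--2307.

\bibitem{H81} J. E. Hutchinson, Fractals and self-similarity, Indiana Univ.
Math. J. 30 (1981), 713--747.

\bibitem{K77} B. S. Kashin, Diameters of some finite-dimensional sets and
classes of smooth functions, Math. USSR Izv. 11 (1977), 317--333.

\bibitem{LCGY26} Z. Li, W. Chen, H. Ge and D. Yang, A novel two-parameter
penalty: relaxation degree analysis and sparse signal recovery,
arXiv:2603.09722.

\bibitem{LF09} J. Lv and Y. Fan, A unified approach to model selection and
sparse recovery using regularized least squares, Ann. Statist. 37 (2009),
3498--3528.

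\bibitem{MOA11} A. W. Marshall, I. Olkin and B. C. Arnold, Inequalities:
Theory of Majorization and Its Applications, 2nd ed., Springer, New York,
2011.

\bibitem{M20} S. Mukhopadhyay, Sparse recovery analysis of generalized
$J$-minimization with results for sparsity promoting functions with monotonic
elasticity, arXiv:2010.09755.

\bibitem{TW19} H. Tran and C. Webster, A class of null space conditions for
sparse recovery via nonconvex, non-separable minimizations, arXiv:1710.07348.

\bibitem{WC16} J. Woodworth and R. Chartrand, Compressed sensing recovery via
nonconvex shrinkage penalties, Inverse Problems 32 (2016), 075004.

\bibitem{YY23} Q. Yu and M. Yang, Low-rank tensor recovery via non-convex
regularization, structured factorization and spatio-temporal characteristics,
Pattern Recognition 137 (2023), 109343.

\bibitem{ZX18} S. Zhang and J. Xin, Minimization of transformed $L_1$
penalty: theory, difference of convex function algorithm, and robust
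application in compressed sensing, Math. Program. 169 (2018), 307--336.

\end{thebibliography}
\end{document}
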